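# Block Entropies That No Finite Alphabet Can Realize

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block entropy $H(n)$ of a stationary process is nondecreasing and concave with $H(0)=0$, and over a countable alphabet nothing else is required. We show that this characterization fails for finite alphabets, even if the alphabet may depend on the sequence. There is a stationary process with finite marginal entropy and zero entropy rate whose block entropy belongs to no stationary process over any finite alphabet. Its conditional entropies may vanish arbitrarily slowly, and the failure is Baire generic among sequences of zero limiting slope. The failure concerns exact equality only. Every nondecreasing concave sequence with $H(0)=0$ and $H(1)\le\log D$ lies within $15\log D$ of the block entropy of a stationary $D$-ary process, and a larger finite alphabet makes the error uniformly as small as desired. We also give a regularity condition under which a sequence of zero slope is realized exactly. The processes that we construct are in general nonergodic.

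## 1 Introduction

Let $\mathbb X$ be a countable alphabet. We write $x_k^l=x_k\dots x_l$ and $x^n=x_1^n$ for strings, $|w|$ for the length of a string $w$, and $T$ for the shift on $\mathbb X^{\mathbb Z}$. If $\mu$ is the distribution of a stationary process $(X_i)_{i\in\mathbb Z}$, we put $\mu(w)=P(X^{|w|}=w)$. The block entropy of $\mu$ is
$$H_\mu(n)=-\sum_{w\in\mathbb X^n}\mu(w)\log\mu(w).$$
Logarithms are natural unless stated otherwise, and $H_P(\cdot)$ denotes the entropy of random variables.

**Definition 1.1.** A real sequence $(H(n))_{n\ge0}$ is *admissible* if it is nondecreasing and concave and $H(0)=0$. For $n\ge1$ we then put
$$h(n)=H(n)-H(n-1),\qquad d(n)=h(n)-h(n+1),$$
and we call $h(\infty)=\lim_n h(n)$ the *slope* of $H$. The sequence is *realizable* if $H=H_\mu$ for a stationary measure $\mu$ over some finite alphabet. It is *eventually realizable* if, for some such $\mu$, the difference $H_\mu(n)-H(n)$ is constant for all large $n$.

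Whenever $H_\mu(1)<\infty$, the sequence $H_\mu$ is admissible and its slope is the entropy rate [2]. We denote its differences by $h_\mu$ and $d_\mu$. Conversely, every admissible sequence is a block entropy over a countable alphabet (Lemma 2.1). For Gaussian processes the corresponding second differences are likewise unconstrained, because partial autocorrelations may be prescribed freely [4, 10].

In the study of long memory, examples are often built over an infinite alphabet and then transferred to a finite one. Dębowski [3] developed variable-length coding for this purpose. He proved that fixed-length coding changes the block entropy by a bounded amount after rescaling time [3, Corollary 6.6], and he noted that he had no analogue for his infinite-alphabet example. For that example he later showed that the order of growth of mutual information survives the coding [4]. Other constructions with particular growth rates appear in [5, 6, 11].

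These works lead to a more basic question. If all finite-alphabet processes are allowed, and not only codings of a given one, does an infinite alphabet offer any additional block entropies? We know of no earlier answer. We show that it does, and that the difference disappears under any positive tolerance. Our results are the following.

1. Over $D$ letters, certain finite patterns of second differences cannot be followed, at suitable distances, by a small conditional entropy. In particular, the alphabet needed for a realizable sequence cannot be bounded in terms of $H(1)$ (Sections 2–4).
2. Every admissible sequence with $H(1)\le\log D$ is within $15\log D$ of a $D$-ary block entropy. Every admissible sequence is a uniform limit of realizable ones (Section 5).
3. An admissible sequence of zero slope is realizable if all $d(n)$ are positive and, for some integer $\lambda\ge2$, we have $h(\lambda^n)\le d(n)^2$ for large $n$ (Section 6).
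4. Some admissible sequences of zero slope are not even eventually realizable (Section 7).

The processes in items 2 and 3 are built from the sequence $H$ alone. They are not codings of a given process, and we do not claim that they are ergodic. The negative results cover all stationary measures.

The simplest trace of the obstruction is visible over two letters.

**Example 1.2.** Let $0<2c<\log2$. No binary stationary measure has the block entropies $0,2c,3c,4c,4c,4c,\dots$. Indeed, $h(2)>0$ gives $\mu(01)=\mu(10)>0$. Since $h(4)=0$, the letters $X_0$ and $X_3$ determine each other given $X_1X_2=01$. Since $d(2)=0$, any three consecutive letters form a Markov chain. Hence the numbers $\mu(10)/\mu(0)$ and $\mu(10)/\mu(1)$ are equal or add up to one. In the first case $H(1)=\log2$, and in the second $d(1)=0$. Both are false.

The sequence in this example is realizable over four letters. Our main result says that enlarging the alphabet does not always help.

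**Theorem 1.3.**

(i) *For every sequence of positive numbers $\varepsilon_n\to0$ there is an admissible sequence $H$ of zero slope, with $h(n)\ge\varepsilon_n$ for all $n$, which is not eventually realizable.*

(ii) *Identify admissible sequences of zero slope with nonnegative summable sequences $d$, and give them the $\ell^1$ metric. The eventually realizable sequences form a meager set. The same holds among bounded admissible sequences with the metric $\sum_k k|d(k)-d'(k)|$. In particular, some bounded and strictly concave admissible sequence is not eventually realizable.*

Each initial segment of such an $H$ is an initial segment of a realizable sequence, by Lemma 2.1 applied to $H(\min(n,M))$. So realizability cannot be characterized by any family of conditions each of which involves finitely many values $H(n)$. Moreover, by grouping letters into blocks, no finite-alphabet stationary measure $\nu$ makes $H_\nu(\ell n)-H(n)$ eventually constant for an integer $\ell\ge1$. This includes the stationary means of all variable-length codings.

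The proof has three parts. If the conditional entropy drops almost to zero after a Markov stretch of suitable length, then forward and backward transition probabilities must almost agree up to order. Exact agreement propagates to shorter contexts, and it allows the prediction along any fixed past to change only boundedly many times. Finally, each second difference that is much larger than its predecessors forces a change along one of boundedly many periodic pasts.

Two earlier ideas are related. Zhang and Yeung [12] and Matúš [9] showed that exact independence and functional dependence constrain entropy vectors beyond the Shannon inequalities. Their constraints concern finitely many variables and do not depend on the alphabet size. Markov and periodic extensions of a block distribution are treated by Goldstein, Kuna, Lebowitz and Speer [7]. We use the same decomposition into cycles of the de Bruijn graph and the same device of a common multiple of all cycle lengths. Theorem 1.3 is proved in the last section.

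## 2 Second differences and Markov gaps

Every admissible sequence can be written as
$$H(n)=h(\infty)\,n+\sum_{k\ge1}d(k)\min(n,k).\tag{1}$$
The following consequence is elementary, and we regard it as folklore.

**Lemma 2.1.** *Every admissible sequence is the block entropy of a stationary measure over a countable alphabet. If $d$ has finite support, the alphabet can be taken finite.*

**Proof:** For each $k$ choose a distribution on a finite set with entropy $d(k)$ and most likely value $0$. Let $Z^{(k)}$ be the $k$-periodic extension of $k$ independent samples from it. This process is stationary with block entropy $d(k)\min(n,k)$. Take these processes independent, and adjoin an independent finite-valued IID process of entropy rate $h(\infty)$. We have
$$P(Z_0^{(k)}\ne0)\le-\log P(Z_0^{(k)}=0)\le d(k).$$
So almost surely only finitely many coordinates are nonzero at each time, and the joint process has a countable alphabet. Its block entropy is (1). $\Box$

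Until the end of Section 4, all measures are stationary over an alphabet of $D\ge2$ letters. They form a weakly compact set, on which each $H_\mu(n)$ is continuous.

A string $w$ is *allowed* if $\mu(w)>0$. For such a string consider the probability matrix
$$J_w(a,b)=\mu(awb)/\mu(w),$$
indexed by letters $a$ and $b$. We call $w$ *active* if $J_w$ is not the product of its marginals. If $I(J)$ is the mutual information of the matrix $J$, then
$$d_\mu(n)=I(X_0;X_n\mid X_1^{n-1})=\sum_{|w|=n-1}\mu(w)I(J_w).\tag{2}$$

The *type* of a probability vector is the multiset of its positive entries. Let $L(w)$ be the type of $a\mapsto\mu(aw)/\mu(w)$, and let $R(w)$ be the type of $b\mapsto\mu(wb)/\mu(w)$. These are the types of the marginals of $J_w$. After normalization, a nonzero row $a$ of $J_w$ has type $R(aw)$, and a nonzero column $b$ has type $L(wb)$.

Let $\mu^{(n)}$ be the stationary Markov measure of order $n$ that agrees with $\mu$ on strings of length $n+1$. For $m>n$,
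$$\sum_{|v|=m}\mu(v)\log\frac{\mu(v)}{\mu^{(n)}(v)}=H_\mu(n)+(m-n)h_\mu(n+1)-H_\mu(m)=\sum_{n<k<m}(m-k)\,d_\mu(k).\tag{3}$$

**Definition 2.2.** A pair $(n,m)$ with $1\le n<m$ is a *gap* of $\mu$ if $d_\mu(k)=0$ for $n<k<m$ and $m-n$ is divisible by $(D^{n+1})!$.

**Lemma 2.3.** *Let $(n,m)$ be a gap of $\mu$. Then $\mu$ and $\mu^{(n)}$ agree on strings of length at most $m$. A string $v$ of length $m-1$ is allowed if and only if all its substrings of length $n+1$ are allowed. In that case the marginals of $J_v$ are*
$$a\mapsto\mu(ax)/\mu(x)\qquad\text{and}\qquad b\mapsto\mu(x'b)/\mu(x'),$$
*where $x$ and $x'$ are the prefix and the suffix of $v$ of length $n$. In particular, $L(v)=L(x)$ and $R(v)=R(x')$.*

**Proof:** The divergence (3) vanishes. The rest is the Markov property of $\mu^{(n)}$. $\Box$

We also need a standard fact, cf. [7, Theorem 6]. A *circulation* on a directed graph is a nonnegative weighting of its edges with equal inflow and outflow at each vertex. On a graph with $S$ vertices, with loops allowed but no multiple edges, every circulation is a sum of at most $S^2$ positive multiples of simple cycles. To see this, repeatedly subtract the largest possible multiple of a cycle in the support. Each subtraction removes an edge.

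## 3 Balanced measures

**Definition 3.1.** The measure $\mu$ is *$n$-balanced* if $R(aw)=L(wb)$ for every allowed string $awb$ of length $n+1$, where $a$ and $b$ are letters.

We first show how balance arises. The lengths of the gaps in the next lemma may be unbounded, which is what permits slow decay in Theorem 1.3.

**Lemma 3.2.** *Let $\mu_i\to\mu$ weakly. Suppose that $(n,m_i)$ is a gap of $\mu_i$ for each $i$ and that $h_{\mu_i}(m_i+1)\to0$. Then $\mu$ is $n$-balanced.*

**Proof:** Fix a string $u=awb$ of length $n+1$ with $\mu(u)>0$, and put $S=D^{n+1}$. Under $\mu_i^{(n)}$, the successive blocks of length $n+1$ form a stationary Markov chain with at most $S$ states. Observe this chain every $(m_i-n)/S!$ steps.

The joint distribution of two consecutive observations is a circulation with total flow $\mu_i(u)$ through $u$. Hence $u$ lies on a simple cycle along which all transition probabilities are at least $\mu_i(u)/S^2$. The length of this cycle divides $S!$. Therefore, for some $c>0$ and all large $i$,
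$$\mu_i^{(n)}\bigl(X_0^n=u,\ X_{m_i-n}^{m_i}=u\bigr)\ge\mu_i(u)\bigl(\mu_i(u)/S^2\bigr)^{S!}\ge c.$$
By Lemma 2.3, the strings of length $m_i-1$ that begin with $wb$ and end with $aw$ thus have total $\mu_i$-probability at least $c$.

For a probability matrix $J$, let $\rho(J)$ be the sum of its two conditional entropies. By stationarity, both $H_P(X_m\mid X_0^{m-1})$ and $H_P(X_0\mid X_1^m)$ equal $h(m+1)$. So, with $J_v$ computed for $\mu_i$,
$$2h_{\mu_i}(m_i+1)=\sum_{|v|=m_i-1}\mu_i(v)\rho(J_v).$$
Hence some allowed $v_i$ that begins with $wb$ and ends with $aw$ satisfies $\rho(J_{v_i})\le2h_{\mu_i}(m_i+1)/c$.

Let $J$ be a limit point of the matrices $J_{v_i}$. Then $\rho(J)=0$, so each row and each column of $J$ has at most one positive entry. Its marginals therefore have the same type. By Lemma 2.3 and weak convergence, these types are $L(wb)$ and $R(aw)$, computed for $\mu$. $\Box$

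For a type $\tau$, let $|\tau|$ be its number of elements counted with multiplicity, let $\operatorname{Ent}\tau$ be its entropy, and put $Q(\tau)=\{t/t':t,t'\in\tau\}$.

**Lemma 3.3.** *Let $\mu$ be $n$-balanced, and let $aw$ be an allowed string of length $n$, where $a$ is a letter. Put $\tau=R(w)$ and $\sigma=R(aw)$. Then:*

(i) *$L(w)=R(w)$.*

(ii) *$|\sigma|\le|\tau|$. If $|\sigma|=|\tau|$, then $Q(\tau)\subset Q(\sigma)$ and $I(J_w)=\operatorname{Ent}\tau-\operatorname{Ent}\sigma$.*

(iii) *The string $w$ is active if and only if $\sigma\ne\tau$.*

**Proof:** Delete the zero rows and columns of $J_w$. Denote the row sums by $p_x$ and the column sums by $q_y$.

(i) Join a row and a column if their common entry is positive. By balance, all rows and columns in a connected component $C$ of this graph have one type $\sigma_C$. Summing the $s$-th powers of the positive entries in $C$ by rows and by columns gives
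$$\sum_{x\in C}p_x^s\sum_{u\in\sigma_C}u^s=\sum_{y\in C}q_y^s\sum_{u\in\sigma_C}u^s,\qquad s\in\mathbb R.$$
Cancel the common factor and sum over $C$ to get $\sum_xp_x^s=\sum_yq_y^s$. The functions $s\mapsto t^s$, $t>0$, are linearly independent, so the two multisets coincide.

(ii) By (i), the matrix is square of size $|\tau|$. So $|\sigma|\le|\tau|$. Suppose that equality holds. Then row $a$ is positive everywhere, so every column has type $\sigma$. Hence all entries are positive and every row has type $\sigma$. This gives the formula for $I(J_w)$.

Given $t,t'\in\tau$, choose a row with sum $t$ and a column with sum $t'$. Their common entry equals $tu=t'u'$ for some $u,u'\in\sigma$. Thus $t/t'\in Q(\sigma)$.

(iii) If $J_w$ is a product, then $\sigma=\tau$. If $\sigma=\tau$, then $I(J_w)=0$ by (ii). $\Box$

Balance passes from the upper end of a gap to its lower end.

**Lemma 3.4.** *Let $(n,m)$ be a gap of an $m$-balanced measure $\mu$. Then $\mu$ is $n$-balanced. Moreover, if all substrings of length $n+1$ of a sequence $y$ are allowed, then $R(y_{t-n+1}^t)$ is a periodic function of $t$ with period $m-n$.*

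**Proof:** Put $g=m-n$. Consider the graph whose vertices are the allowed strings of length $n$, with an edge $aw\to wb$ for each allowed $awb$. By Lemma 2.3, a walk of $g-1$ steps spells an allowed string of length $m-1$. Lemmas 2.3 and 3.3(i) therefore give
$$L(x)=R(x')\quad\text{whenever a walk of $g-1$ steps leads from $x$ to $x'$.}\tag{4}$$

The weights $\mu(awb)$ form a circulation. So each edge $aw\to wb$ lies on a simple cycle, whose length is at most $D^n$ and thus divides $g$. Going round this cycle, we obtain a walk of $g-1$ steps from $wb$ to $aw$. By (4), $L(wb)=R(aw)$, which is $n$-balance.

Along any walk $(x_t)$, balance and (4) now yield $R(x_t)=L(x_{t+1})=R(x_{t+g})$. $\Box$

## 4 Forbidden patterns over a fixed alphabet

The following proposition is the core of the argument. Its bound depends neither on the number of gaps nor on their lengths.

**Proposition 4.1.** *Let $(N_0,N_1),(N_1,N_2),\dots,(N_{r-1},N_r)$ be gaps of an $N_r$-balanced measure $\mu$, and put $\delta_j=d_\mu(N_j)$. Call an index $j\in\{1,\dots,r-1\}$ dominant if*
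$$\delta_j>0\qquad\text{and}\qquad\delta_1+\dots+\delta_{j-1}\le\delta_j^2D^{-9N_j}.\tag{5}$$
*Then the number of dominant indices is smaller than $B=D^{D^{N_0}+2D+1}$.*

**Proof:** By Lemma 3.4 and downward induction, $\mu$ is $N_j$-balanced for every $j$. So the periodicity statement of that lemma holds for each of the $r$ gaps.

Put $S=D^{N_0}$, and let $\mathcal Z$ be the set of two-sided sequences that have a period at most $S$. This set is shift-invariant and has fewer than $D^{S+1}$ elements. Say that $z\in\mathcal Z$ *records* an index $j\in\{1,\dots,r-1\}$ if $z_{-N_j+1}^0$ is allowed and $z_{-N_j+2}^0$ is active. It suffices to show that each $z$ records fewer than $D^{2D}$ indices and that each dominant index is recorded.

*Step 1: each $z$ records fewer than $D^{2D}$ indices.* Let $p$ be the largest index recorded by $z$, and put $\tau_j=R(z_{-N_j+1}^0)$ for $0\le j\le p$. By Lemma 2.3,
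$$R(z_{-N_j+2}^0)=\tau_{j-1},\qquad1\le j\le p.$$
By Lemma 3.3, $z$ records $j$ exactly when $\tau_j\ne\tau_{j-1}$. At such a change, either $|\tau_j|<|\tau_{j-1}|$, or
$$|\tau_j|=|\tau_{j-1}|,\qquad Q(\tau_{j-1})\subset Q(\tau_j),\qquad\operatorname{Ent}\tau_j<\operatorname{Ent}\tau_{j-1}.$$
In particular, a type that has been left never returns.

Consider the types of a given size $s$ in this list. All their ratios belong to the ratio set of the last of them, which has at most $s^2$ elements. A type is determined by the ratios of its other $s-1$ elements to a largest one. So the list contains at most $\sum_{s\le D}s^{2s-2}<D^{2D}$ distinct types.

*Step 2: a dominant index has an active string with a periodic past.* Let $j$ be dominant and put $n=N_j$. We construct $z\in\mathcal Z$ and a sequence $y=(y_t)_{t\le0}$ such that

(a) $y_t=z_t$ for all sufficiently negative $t$,

(b) all substrings of $y$ of length $n$ are allowed, and

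(c) the suffix of $y$ of length $n-1$ is active.

Let $\nu=\mu^{(N_0)}$. By (3) and (5), the divergence of $\mu$ from $\nu$ on strings of length $n$ is at most $n\delta_j^2D^{-9n}$. Pinsker's inequality [1] gives
$$|\mu(v)-\nu(v)|\le\sqrt{n/2}\;\delta_jD^{-9n/2}<\tfrac12\delta_jD^{-3n},\qquad|v|\le n.\tag{6}$$
By (2), some $w$ of length $n-1$ has $\mu(w)I(J_w)\ge\delta_jD^{1-n}$. This string is active. Since $I(J_w)\le\log D<D$, we have $\mu(w)\ge\delta_jD^{-n}$, and hence $\nu(w)\ge\frac12\delta_jD^{-n}$.

For each allowed $u$ of length $N_0$, fix a letter $\varphi(u)$ with $\nu(\varphi(u)u)\ge\nu(u)/D$. Starting from $w$, repeatedly prepend the letter $\varphi(u)$, where $u$ is the current prefix of length $N_0$. This defines $y$, and (c) holds.

The prefix evolves by a fixed map on a set of at most $S$ elements. So the prepended letters are eventually periodic, with preperiod and period adding up to at most $S$. This gives $z$ and (a). It also shows that every substring $v$ of $y$ of length $n$ has already appeared after $S+n$ steps.

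By the Markov property, each step divides the $\nu$-probability by at most $D$. As $S\le N_1\le n$, we obtain
$$\nu(v)\ge\nu(w)D^{-S-n}\ge\tfrac12\delta_jD^{-3n}.$$
Now (b) follows from (6).

*Step 3: some shift of $z$ records $j$.* By (a), (b) and periodicity, all substrings of $z$ of length $n$ are allowed. Suppose that no shift of $z$ records $j$. Then no substring of $z$ of length $n-1$ is active. Note that, by the definition of an active string,
$$\text{if $av$ and $vb$ are allowed and $v$ is not active, then $avb$ is allowed.}\tag{7}$$
So all substrings of $z$ of length $n+1$ are allowed.

For $t\le0$, let $A(t)$ be the statement that all substrings of length $n+1$ of $(y_s)_{s\le t}$ are allowed. By (a), it holds for sufficiently negative $t$. Assume $A(t)$, and write $y_{t-n+1}^t=av$ and $z_{t-n+1}^t=a'v'$, where $a$ and $a'$ are letters.

Apply the periodicity statement of Lemma 3.4 for the gap $(N_j,N_{j+1})$ to both sequences, and move left by whole periods until they agree. This gives
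$$R(av)=R(a'v').$$
The same argument for the gap $(N_{j-1},N_j)$, combined with Lemma 2.3, gives
$$R(v)=R(v').$$
Since $v'$ is not active, $R(a'v')=R(v')$. Hence $R(av)=R(v)$, and $v$ is not active by Lemma 3.3(iii).

If $t<0$, then (b) and (7) yield $A(t+1)$. By induction we reach $t=0$, where the conclusion that $v$ is not active contradicts (c). $\Box$

**Corollary 4.2.** *For all $D\ge2$ and $N_0\ge1$ there is an integer $N>N_0$ with the following property. For every $\theta>0$ there are $\eta>0$ and nonnegative numbers $e(k)$, $k>N_0$, which vanish for $k\ge N$ and have sum at most $\theta$, such that the conditions*
$$m>N,\qquad(D^{N+1})!\ \text{ divides }\ m-N,\tag{8}$$
$$d_\mu(k)=e(k)\ \text{ for }N_0<k<m,\qquad h_\mu(m+1)\le\eta\tag{9}$$
*hold for no integer $m$ and no stationary measure $\mu$ over $D$ letters.*

**Proof:** With $B$ as in Proposition 4.1, put
$$r=B+1,\qquad N_j=N_{j-1}+(D^{N_{j-1}+1})!,\qquad N=N_r.$$
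Set $\delta_{r-1}=\theta/2$ and, going downwards,
$$\delta_{j-1}=\tfrac12\min\bigl(\delta_j,\ \delta_j^2D^{-9N_j}\bigr).$$
Then (5) holds for all $B$ indices $j=1,\dots,r-1$, and $\sum_j\delta_j\le\theta$. Let $e(N_j)=\delta_j$ for these $j$, and let $e(k)=0$ otherwise.

Suppose that no $\eta$ works. Then there are $m_i$ and $\mu_i$ that satisfy (8) and (9) with $\eta=1/i$. Along a subsequence, $\mu_i$ converges to some $\mu$. By Lemma 3.2, $\mu$ is $N_r$-balanced. By continuity, $d_\mu(k)=e(k)$ for $N_0<k\le N_r$. So $\mu$ has $B$ dominant indices, contrary to Proposition 4.1. $\Box$

**Corollary 4.3.** *For all $D\ge2$ and $\theta>0$ there is a realizable sequence $H$ of positive slope, with $H(1)\le2\theta$, which is not the block entropy of any stationary measure over $D$ letters.*

**Proof:** Apply Corollary 4.2 with $N_0=1$. In (1), take $d(1)=0$, $d(k)=e(k)$ for $k>1$, and $h(\infty)=\min(\eta,\theta)$. This sequence is realizable by Lemma 2.1. A realization over $D$ letters would satisfy (9) for every $m>N$. $\Box$

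## 5 Approximation by linear recurring sequences

Mixtures of periodic processes are a known source of unbounded sublinear block entropy [11]. Formula (1) suggests choosing a period $k$ with probability proportional to $d(k)$ and repeating $k$ random letters. The choice of $k$ then adds its own entropy, which may be infinite. We cancel this term by using about $k+\log d(k)$ random letters in place of $k$.

**Proposition 5.1.** *Let $D\ge2$, and let $H$ be admissible with $H(1)\le\log D$. There is a stationary measure $\mu$ over $D$ letters such that*
$$|H_\mu(n)-H(n)|\le15\log D\qquad\text{for all }n.$$

**Proof:** If $D=q_1\cdots q_s$ with prime factors $q_i$, we may treat the sequences $(\log q_i/\log D)H$ separately and take the product measure. So assume that $D=q$ is prime. We use the field $\mathbb F_q$ as the alphabet and take logarithms to base $q$.

By (1), $H(n)=\mathbf E\min(n,K)$ for a random variable $K$ with
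$$P(K=k)=d(k),\qquad P(K=\infty)=h(\infty),\qquad P(K=0)=1-H(1).$$
Call a finite $k$ *good* if $k\ge12$ and $d(k)\ge q^{-k/2}$. Replace $K$ by $0$ whenever it is finite and not good. This lowers $\mathbf E\min(n,K)$ by at most $11+\sum_{k\ge12}k2^{-k/2}<12$. It remains to approximate the new expectation within $3$.

For good $k$ put $c_k=\lceil k+\log d(k)\rceil$. Then
$$k/2\le c_k\le k,\qquad q^{-k-1}<d(k)q^{-c_k}\le q^{-k}.\tag{10}$$
A value $c\ge6$ equals $c_k$ for at most $c+1$ indices $k$. There are at least $(q^c-2q^{c/2})/c\ge c+1$ monic irreducible polynomials of degree $c$ over $\mathbb F_q$ [8, Chapter 3]. So we can choose distinct monic irreducible polynomials $f_k$ of degrees $c_k$.

Let $V_k$ be the space of two-sided sequences annihilated by $f_k(T)$. It is shift-invariant, and it is parametrized by the first $c_k$ coordinates. Given $K$, let the process $X$ be uniform on $V_K$ if $K$ is good, uniform IID if $K=\infty$, and zero if $K=0$. Its distribution $\mu$ is stationary.

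*Upper bound.* Let $W=K$ if $K\le n$, and let $W=*$ otherwise. We have $H_\mu(n)\le H_P(W)+H_P(X^n\mid W)$. The values $0$ and $*$ contribute less than $1$ each to $H_P(W)$. Hence, by (10),
$$H_\mu(n)\le2+nP(K>n)+\sum_{\text{good }k\le n}d(k)\bigl(c_k-\log d(k)\bigr)\le\mathbf E\min(n,K)+3.$$

*Lower bound.* Let $(K',X')$ be an independent copy of $(K,X)$. Fix $k$, either good or infinite, and put $t=\min(n,k)$. We claim that, unless $j=k<\infty$,
$$P\bigl(X^n=X'^n\ne0\bigm|K=k,\ K'=j\bigr)\le q^{-n}.$$
This is clear if $j=0$ or if one of $j,k$ is infinite. Otherwise $f_j$ and $f_k$ are coprime, so $V_j\oplus V_k$ is the solution space of $f_jf_k$. If $n\ge c_j+c_k$, the equality $X^n=X'^n$ forces $X=X'=0$. If $n<c_j+c_k$, the vector $X^n-X'^n$ is uniform on $\mathbb F_q^n$. This proves the claim.

The term $j=k<\infty$, taken with its weight, is at most $d(k)q^{-\min(n,c_k)}\le q^{-t}$. Therefore
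$$\mathbf E\bigl[\mu(X^n)\mathbf 1_{\{X^n\ne0\}}\bigm|K=k\bigr]\le2q^{-t}.$$
Let $\xi=\mu(X^n)$ if $X^n\ne0$, and let $\xi=q^{-t}$ otherwise. Then $\mathbf E[\xi\mid K=k]\le3q^{-t}$ and
$$-\log\mu(X^n)\ge-\log\xi-t\mathbf 1_{\{X^n=0\}}.$$
Since $P(X^n=0\mid K=k)\le q^{-t/2}$, Jensen's inequality gives
$$\mathbf E\bigl[-\log\mu(X^n)\bigm|K=k\bigr]\ge t-\log3-tq^{-t/2}\ge t-3.$$
The event $K=0$ makes a nonnegative contribution. Averaging over $K$, we get $H_\mu(n)\ge\mathbf E\min(n,K)-3$. $\Box$

**Corollary 5.2.** *Let $H$ be admissible.*

(i) *If $h(\infty)<\log D$, then $H_\mu-H$ is bounded for some stationary measure $\mu$ over $D$ letters.*

(ii) *For every $\varepsilon>0$ there is a stationary measure $\mu$ over a finite alphabet with $\sup_n|H_\mu(n)-H(n)|\le\varepsilon$.*

**Proof:** (i) Apply Proposition 5.1 to $\min(H(n),n\log D)$. This sequence is admissible and equals $H(n)$ for large $n$.

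(ii) By Lemma 2.1, we may assume that $d$ has infinite support. For a large $M$ put
$$G(n)=\sum_{k>M}d(k)\min(n,k),\qquad p=G(1)/\log2\in(0,1).$$
The sequence $H-G$ is realizable by Lemma 2.1. Adjoin the following independent process to its realization. With probability $p$, it is the binary process that Proposition 5.1 provides for $G/p$. Otherwise it is constantly equal to a third letter. The total error is at most
$$15p\log2-p\log p-(1-p)\log(1-p),$$
which tends to zero as $M\to\infty$. $\Box$

## 6 Exact realization under a regularity condition

The next proposition shows that a counterexample of zero slope must have very irregular second differences. We use a comma-separated code, as in [3], to announce a random period. A fixed point argument then corrects for the entropy of the announcement.

**Proposition 6.1.** *Let $H$ be admissible with zero slope, and let $d(n)>0$ for all $n$. Suppose that for some integer $\lambda\ge2$ we have $h(\lambda^n)\le d(n)^2$ for all large $n$. Then $H$ is realizable.*

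Remark: *The last assumption holds, for instance, if $d(n)\ge n^{-A}$ and $H(n)\le n^\beta$ for large $n$, with constants $A>0$ and $\beta<1$. Indeed, $h(\lambda^n)\le H(\lambda^n)/\lambda^n$.*

**Proof:** Let $f(k)$ be the expansion of $k$ in base $\lambda^3$, followed by a comma. If $k<\lambda^n$, then $|f(k)|\le n/3+2$. So
$$2|f(k)|\le n-1\qquad\text{whenever }n\ge15\text{ and }k<\lambda^n.\tag{11}$$
In particular, $2|f(k)|<k$ for $k\ge15$.

Take $M\ge15$ with $h(M)\le\log2$. The set
$$\mathcal P=\prod_{k\ge M}\bigl[0,\ d(k)/\log2\bigr]$$
is convex and compact in $\ell^1$, and on it the $\ell^1$ topology is the product topology. For $p\in\mathcal P$, let $K$ equal $k\ge M$ with probability $p_k$, and let $K=0$ otherwise.

Given $K=k\ge M$, let $Y$ be the periodic repetition of $f(k)$ with a uniformly random phase, and let $U$ be an independent periodic repetition of $k$ fair bits. Given $K=0$, let $Y$ be constantly equal to an extra blank letter, and let $U=0$. The process $(Y,U)$ is stationary, and its finite alphabet does not depend on $M$ or $p$.

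For $n\ge1$, the string $Y^n$ determines $\min(n,K)$. Indeed, it reveals $K$ if it is blank or contains two commas, and otherwise $n<2|f(K)|<K$. The conditional distribution of $U^n$ given $(K,Y)$ depends only on $\min(n,K)$. Hence
$$H_P(Y^n,U^n)=H_P(Y^n)+\log2\sum_{k\ge M}p_k\min(n,k).\tag{12}$$

Let $g_p(n)=I(Y_0;Y_n\mid Y^{n-1})$ be the second differences for $Y$. By (11), $Y_n$ can be guessed from $Y^{n-1}$, for large $n$, with error probability at most
$$P(K\ge\lambda^n)\le h(\lambda^n)/\log2\le d(n)^2/\log2.$$
Fano's inequality [1] yields
$$0\le g_p(n)\le H_P(Y_n\mid Y^{n-1})=O\bigl(d(n)^2\log(1/d(n))\bigr),$$
uniformly in $M$ and $p$. Thus $Y$ has zero entropy rate, and $g_p(n)\le d(n)$ for $n\ge n_0$, where $n_0$ does not depend on $M$ or $p$.

For $n<n_0$ we use $g_p(n)\le H_P(Y_1)$. This entropy tends to zero uniformly in $p$ as $M\to\infty$, because $P(K\ne0)\le h(M)/\log2$. Since all $d(n)$ are positive, we can fix $M$ so that $g_p(n)\le d(n)$ for all $n$ and $p$.

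Now the formula $\Phi(p)_k=(d(k)-g_p(k))/\log2$ defines a continuous map of $\mathcal P$ into itself. By Schauder's theorem it has a fixed point $p$. For this $p$, by (12), the process $(Y,U)$ has zero entropy rate. Its second differences equal $d(k)$ for $k\ge M$ and are at most $d(k)$ for $k<M$. An independent finite-alphabet process from Lemma 2.1 supplies the finitely many missing amounts. $\Box$

## 7 Sequences that require an infinite alphabet

It remains to exclude all alphabet sizes at once. We do so by placing the patterns of Corollary 4.2 one after another.

**Proof of Theorem 1.3:**

(i) Put $m_0=1$ and $t_1=2\sup_n\varepsilon_n$. Suppose that $m_{i-1}$ and $t_i$ have been chosen so that $\varepsilon_n\le t_i/2$ for $n>m_{i-1}$. Apply Corollary 4.2 with
$$D=i+1,\qquad N_0=m_{i-1},\qquad\theta=t_i/2,$$
and call the resulting objects $e_i$ and $\eta_i$. Put $t_{i+1}=\min(\eta_i,t_i/2)$. Since $\eta_i$ does not depend on $m$, we may choose $m_i$ that satisfies (8) and is so large that $\varepsilon_n\le t_{i+1}/2$ for $n>m_i$.

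Define $h(1)=t_1$ and
$$h(n)=t_i-\sum_{m_{i-1}<k<n}e_i(k),\qquad m_{i-1}<n\le m_i.$$
In this range,
$$t_i\ge h(n)\ge t_i/2\ge\max(\varepsilon_n,t_{i+1}).$$
So $h$ is nonincreasing, tends to zero, and dominates $(\varepsilon_n)$. The sequence $H(n)=h(1)+\dots+h(n)$ is therefore admissible with zero slope. It satisfies
$$d(k)=e_i(k)\ \text{ for }m_{i-1}<k<m_i,\qquad h(m_i+1)=t_{i+1}\le\eta_i.$$

Suppose that a stationary measure $\mu$ over a finite alphabet has $h_\mu(n)=h(n)$ for all $n>M$. Choose $i$ so large that $m_{i-1}\ge M$ and the alphabet has at most $i+1$ letters. After adding unused letters, $\mu$ satisfies (8) and (9) for the $i$-th pattern with $m=m_i$. This contradicts Corollary 4.2.

(ii) By (1), both spaces in the statement are nonnegative cones in weighted $\ell^1$ spaces, so they are complete. In either of them, let $F_{D,M}$ be the set of sequences $d$ for which some stationary measure $\mu$ over $D$ letters satisfies
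$$h_\mu(n)=\sum_{k\ge n}d(k)\qquad\text{for all }n>M.$$
The eventually realizable sequences form the countable union of the sets $F_{D,M}$. Each $F_{D,M}$ is closed, by weak compactness and the continuity of block entropies.

Take any $d$ and any $N_0\ge M$. Keep $d(k)$ for $k\le N_0$, and replace the remaining terms by the numbers $e(k)$ of Corollary 4.2. The new sequence is not in $F_{D,M}$, since a measure witnessing its membership would satisfy (9) with $h_\mu(m+1)=0$ for every $m>N$.

The integer $N$ does not depend on $\theta$. So, choosing first $N_0$ large and then $\theta$ small, we make the new sequence arbitrarily close to $d$ in either metric. Hence each $F_{D,M}$ is nowhere dense, and their union is meager.

Finally, each condition $d(k)>0$ defines an open dense set. By Baire's theorem, both spaces contain strictly concave sequences that are not eventually realizable. $\Box$
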